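# Solving Smooth Complementarity Problems at the Speed of Bisection: A Sharp Two-Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a mixed complementarity problem on a bounded box, or a variational inequality on a compact convex set, whose function has a Lipschitz continuous Jacobian. Suppose that the two smallest eigenvalues of the symmetrized Jacobian have a uniformly positive sum. Such a problem need not be pseudo-monotone, and it may have many solutions, all of them singular. We give an algorithm that reaches residual $\epsilon$ in $3\log_2(1/\epsilon)$ evaluations of the function and its Jacobian, plus a term that is polynomial in the problem constants and independent of $\epsilon$ and of the dimension. Among deterministic algorithms, this dependence on $\epsilon$ is optimal up to a constant factor.

The eigenvalue condition is sharp. Consider any pointwise condition on the Jacobian that is preserved by rotation, scaling, addition of monotone terms and addition of decoupled variables. If it admits one matrix whose two smallest symmetrized eigenvalues have a negative sum, then it admits smooth problems that require exponentially many evaluations in the dimension at a fixed accuracy.

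## 1 Introduction

How far can a solver for strongly monotone complementarity problems be extended without losing its efficiency? We answer this question for smooth problems described by a condition on the Jacobian.

Given a box $\mathbb B=\prod_i[l_i,u_i]$ and a function $f:\mathbb B\to\mathbb R^n$, the mixed complementarity problem MCP$(f,\mathbb B)$ asks for a zero of
$$H_i(x):=\min(x_i-l_i,\max(x_i-u_i,f_i(x))),\qquad i=1,\dots,n.$$
It is the case $X=\mathbb B$ of the variational inequality VI$(f,X)$: find $x\in X$ with $0\in f(x)+N_X(x)$, where $X$ is closed and convex and $N_X$ is its normal cone.

Methods that decrease $\|H\|^2$, such as NE/SQP [14], can stop at local minimizers that are not solutions. Billups and Ferris [5] escape from such points by solving perturbed problems with functions $f(x)+\lambda(x-\bar x)$. Their algorithm QPCOMP drives $H$ to zero when $f$ is Lipschitz, continuously differentiable and pseudo-monotone at a solution. It converges rapidly near a regular solution. No bound is given for the total work.

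Their hypothesis is now called the Minty condition. Under it, Anagnostides, Farina, Sandholm and Zhang [2] obtained an algorithm that is polynomial in $n$ and $\log(1/\epsilon)$. Bounds of the same kind hold for maps that are nonexpansive in a fixed $\ell_p$ norm with $p<\infty$ [6, 7], and for affine problems on a Euclidean ball [3]. These results do not cover nonlinear problems with several competing basins of attraction.

A condition that allows several basins comes from differential equations. Write $\lambda_1(A)\le\lambda_2(A)\le\cdots$ for the eigenvalues of $(A+A^\top)/2$, and suppose that
$$\lambda_1(\nabla f(x))+\lambda_2(\nabla f(x))\ge\mu>0\qquad\text{for all }x\in X. \tag{1}$$
The flow of $\dot x=-f(x)$ then contracts areas. Smith [17], Muldowney [13], and Li and Muldowney [12] used conditions of this type to exclude periodic orbits and to prove that bounded trajectories converge. The property is now called 2-contraction [18], and a recent extension to metric spaces is given in [4]. These convergence theorems are qualitative. Moreover, following the flow cannot be efficient, since it may need time of order $1/\epsilon$ to reach residual $\epsilon$.

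We prove two main results.

* **An optimal rate under (1).** Let $X$ be compact and $\nabla f$ Lipschitz. Theorem 4.1 shows that $3\log_2(1/\epsilon)$ evaluations, plus a polynomial in the problem constants, give residual $\epsilon$. No regularity is assumed at any solution. Every subproblem is affine and strongly monotone. Proposition 2.2 shows that deterministic algorithms need about $\frac12\log_2(1/\epsilon)$ evaluations.
* **Sharpness of (1).** Replace the sum in (1) by $\lambda_1+(1+\alpha)\lambda_2$, for any fixed $\alpha>0$. Theorem 5.1 shows that for large $n$, randomized algorithms then need $e^{n/81}$ evaluations at a fixed accuracy. Theorem 5.6 deduces a dichotomy for all Jacobian conditions with the invariance properties of Definition 5.5.

Several ingredients have earlier sources. The use of shrinking spanning surfaces comes from [12, 13, 17]. Reduction to one scalar equation is the Lyapunov–Schmidt idea, and bisection on such an equation is used for affine problems in [1, 3]. In our setting the nonmonotone direction varies with $x$, so the scalar equation exists only locally, and the main difficulty is to find a place where it changes sign. The lower bound hides a long path, following Hirsch, Papadimitriou and Vavasis [8], and uses codes as Rubinstein does [15]. Its new element is a field around the path whose Jacobian misses (1) by an arbitrarily small relative amount.

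Section 2 explains the strategy, and Section 3 treats the subproblems. Section 4 states and analyzes the algorithm. Section 5 proves the lower bound and the dichotomy.

We use Euclidean norms and the induced operator norms. The projection onto $X$ is $\Pi$, and
$$\operatorname{res}(f,x):=\operatorname{dist}(0,f(x)+N_X(x)).$$
Since $x=\Pi(x+\nu)$ for $\nu\in N_X(x)$, we have
$$\|x-\Pi(x-tf(x))\|\le t\operatorname{res}(f,x)\qquad(t>0). \tag{2}$$
In particular, $\|H(x)\|\le\operatorname{res}(f,x)$ on a box. An *evaluation* returns $f$ and its Jacobian $\nabla f$ at one point. Constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

## 2 The Basic Idea

Our positive result uses the following hypothesis. The algorithm is given the constants in it.

**Assumption 2.1** *The set $X\subset\mathbb R^n$, $n\ge2$, is nonempty, compact and convex, with diameter at most $D>0$. The function $f$ is continuously differentiable near $X$ and satisfies (1). On $X$ we have $\|f\|\le G$ and $\|\nabla f\|\le L$, and $\nabla f$ has Lipschitz constant $M$.*

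Define the condition number
$$K:=6\max\{G/(\mu D),\ L/\mu,\ MD/\mu\}.$$
Since $\mu\le2L$, we have $K\ge3$.

By Ky Fan's minimum principle, (1) is equivalent to
$$a^\top\nabla f(x)a+b^\top\nabla f(x)b\ge\mu\quad\text{for all orthonormal }a,b. \tag{3}$$
The condition is therefore preserved by sums and by the addition of monotone functions. For example, it holds for
$$f(x)=f^0(x)+\sum_j w_j\frac{x-a^j}{c_j^2+\|x-a^j\|^2},\qquad w_j,c_j>0,$$
whenever $f^0$ is smooth and strongly monotone. Indeed, the two smallest eigenvalues of the Jacobian of $z/(c^2+\|z\|^2)$ sum to $2c^2/(c^2+\|z\|^2)^2$. Each added term can create a basin of attraction, and its nonmonotone direction turns as $x$ moves around $a^j$.

A simpler example is $f(x)=(x_1^3-x_1,\,2x_2)$ on $[-2,2]^2$. It satisfies (1), has three solutions, and is pseudo-monotone at none of them. In the same way, any smooth problem on a compact interval satisfies (1) after a decoupled variable is added.

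We first record the best rate one can hope for. The argument is the usual adversary for bisection; compare [16].

**Proposition 2.2** *Let $0<\epsilon\le1/4$. Suppose that a deterministic algorithm finds a point with $\|H(x)\|\le\epsilon$ for every problem on $[-1,1]^2$ satisfying Assumption 2.1 with $G=3$, $L=2$ and $M=\mu=1$. Then it needs more than $\frac12\log_2(1/\epsilon)-2$ evaluations in the worst case.*

**Proof** Take $f(x)=(g(x_1),2x_2)$. Let $g$ equal $-2\epsilon$ to the left of a subinterval of $[-1,1]$ of length $4\sqrt\epsilon$, and $2\epsilon$ to its right. On the two halves of the subinterval, let $g''$ equal $1$ and $-1$. Then $\|H(x)\|\le\epsilon$ forces $x_1$ into the interior of the subinterval.

An adversary can answer $k$ evaluations while leaving the subinterval free to lie anywhere in a range of length at least $2^{1-k}$. If $2^{1-k}\ge8\sqrt\epsilon$, two positions with disjoint interiors remain possible. $\square$

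On these examples, a proximal step with fixed $\lambda$ moves $x_1$ by at most $2\epsilon/\lambda$. A fast method must cross regions where the residual is tiny at a speed that does not depend on the residual.

Our strategy is as follows. By (1), there is at most one eigendirection $u$ at a point $x$ along which $f$ fails to be strongly monotone. We therefore perturb only in that direction, using the function $f(y)+\lambda uu^\top(y-x)$. If $x$ is an approximate solution, the perturbed problem has a solution nearby. At this solution, $f+N_X$ contains a multiple of $u$. We keep only the sign of that multiple, and use it to add a push of fixed size to a projection step. The iteration continues until it finds two nearby perturbed problems with opposite signs, and bisection between them finishes the computation.

Three points need proof:

1. The perturbed problems, and the bisection between them, must be cheap.
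2. If the pushed iteration stalls, there must be a change of sign nearby.
3. The pushed iteration must stall, or meet a change of sign, within a number of steps independent of $\epsilon$ and $n$.

## 3 Subproblem Solution

Replace $X$ by $X/D$ and $f$ by $x\mapsto 6f(Dx)/(\mu D)$. In this section and the next we may thus assume that
$$\operatorname{diam}X\le1,\qquad\lambda_1(\nabla f)+\lambda_2(\nabla f)\ge6,\qquad\|f\|,\ \|\nabla f\|,\ \operatorname{Lip}(\nabla f)\le K. \tag{4}$$
Given a tolerance $\bar\epsilon\in(0,1]$ for the rescaled problem, put
$$\delta:=\frac1{16K},\qquad P:=\lceil\log_2(5/\bar\epsilon)\rceil,\qquad\epsilon':=2^{-P}/K.$$

We recognize approximate solutions by the function
$$\rho(x):=K\|x-\hat x\|,\qquad\hat x:=\Pi(x-f(x)/K).$$
It has Lipschitz constant $3K$. From (2) and the inclusion $K(x-\hat x)-f(x)\in N_X(\hat x)$, we get
$$\rho(x)\le\operatorname{res}(f,x),\qquad\operatorname{res}(f,\hat x)\le2\rho(x). \tag{5}$$

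### 3.1 Rank-One Perturbations

When $\lambda_1(\nabla f(x))<2$, we have $\lambda_2(\nabla f(x))>4$. In this case, a unit eigenvector of the symmetrized Jacobian for $\lambda_1$ is called a *weak direction* at $x$. It is unique up to sign.

**Lemma 3.1** *If $u,u'$ are weak directions at $x,x'$ and $u^\top u'\ge0$, then $\|u-u'\|\le K\|x-x'\|$.*

**Proof** Let $S,S'$ be the symmetrized Jacobians, and let $w$ be the component of $u'$ orthogonal to $u$. The matrix $S-\lambda_1(S')I$ preserves $u^\perp$, where its eigenvalues exceed $2$. Hence
$$2\|w\|\le\|(S-\lambda_1(S')I)u'\|=\|(S-S')u'\|\le K\|x-x'\|.$$
Since $u^\top u'\ge0$, we also have $\|u-u'\|\le\sqrt2\|w\|$. $\square$

**Definition 3.2** *Let $\rho(x)<\delta$. If $\lambda_1(\nabla f(x))\ge2$, the only* probe *at $x$ is the pair $(v,z)=(0,x)$. Otherwise, a* probe *at $x$ is a pair $(v,z)\in\mathbb R^n\times\mathbb R^n$ such that, for a weak direction $u$ at $x$,*
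$$\|v\|\le1,\qquad\|v-u\|\le\delta,\qquad\|z-x\|\le\delta/K. \tag{6}$$
*The function of the probe is $g(y):=f(y)+2Kvv^\top(y-z)$.*

Let $U(x):=\{y\in X:\|y-x\|\le1/K\}$.

**Lemma 3.3** *Let $g$ be the function of a probe at $x$. Then $\lambda_1(\nabla g)\ge1$ on $U(x)$, and VI$(g,X)$ has exactly one solution $y^*$ in $U(x)$. Moreover, $\|y^*-x\|\le7\delta$, and*
$$\|y-y^*\|\le\operatorname{res}(g,y)\qquad\text{for all }y\in U(x). \tag{7}$$

**Proof** On $U(x)$, the Jacobian differs from $\nabla f(x)$ by at most $1$ in norm. This gives the first claim when $v=0$. Otherwise $\lambda_1(\nabla f(x)+2Kuu^\top)\ge\min(K,4)\ge3$, and $2K\|vv^\top-uu^\top\|\le4K\delta=1/4$, so the claim again follows.

Thus $g$ is strongly monotone on $U(x)$ with modulus $1$, and VI$(g,U(x))$ has a unique solution $y^*$. If $y\in U(x)$ and $e\in g(y)+N_X(y)$, then
$$e^\top(y-y^*)\ge(g(y)-g(y^*))^\top(y-y^*)\ge\|y-y^*\|^2.$$
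This proves (7). By (5) and (6),
$$\operatorname{res}(g,\hat x)\le2\delta+2K\|\hat x-z\|\le6\delta.$$
Hence $\|y^*-x\|\le7\delta<1/K$. The ball constraint is inactive, so $y^*$ solves VI$(g,X)$. Uniqueness follows from (7). $\square$

The *offset* of the probe is
$$\phi:=v^\top(z-y^*).$$
It satisfies $2K\phi v\in f(y^*)+N_X(y^*)$. Replacing $v$ by $-v$ leaves $g$ unchanged and reverses the sign of $\phi$.

We compute $y^*$ by Josephy's version of Newton's method [9]. Given $y^j$, the next point $y^{j+1}$ solves the variational inequality on $X$ for the affine function
$$\ell_j(y):=g(y^j)+\nabla g(y^j)(y-y^j).$$
Each step uses one evaluation.

**Lemma 3.4** *Let $y^0\in X$ satisfy $\|y^0-y^*\|\le2^{-b}/K$, where $1\le b<P$. After $\lceil\log_2(P/b)\rceil$ Newton steps, the iterate $\tilde y$ satisfies*
$$\|\tilde y-y^*\|\le\epsilon',\qquad\operatorname{res}(g,\tilde y)\le2\epsilon'.$$

**Proof** If $\|y^j-y^*\|\le1/(2K)$, then $y^j\in U(x)$, so $\ell_j$ is strongly monotone with modulus $1$. The argument for (7) gives
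$$\|y^{j+1}-y^*\|\le\operatorname{res}(\ell_j,y^*)\le\|\ell_j(y^*)-g(y^*)\|\le\tfrac K2\|y^j-y^*\|^2.$$
By induction, $K\|y^j-y^*\|\le2^{-b2^j}$. Also,
$$\operatorname{res}(g,y^{j+1})\le\tfrac K2\|y^{j+1}-y^j\|^2\le2K\|y^j-y^*\|^2\le2\cdot2^{-b2^{j+1}}/K.\qquad\square$$

To *run* a probe, compute this point $\tilde y$ and put $\tilde\phi:=v^\top(z-\tilde y)$. Unless another starting point is specified, use $y^0=x$ and $b=1$, as Lemma 3.3 permits. If $|\tilde\phi|\le2\epsilon'$, the whole algorithm stops and returns $\tilde y$. This output is correct, because
$$\operatorname{res}(f,\tilde y)\le2\epsilon'+4K\epsilon'\le5\cdot2^{-P}\le\bar\epsilon. \tag{8}$$
Otherwise $\phi$ is nonzero and has the sign of $\tilde\phi$, since $|\phi-\tilde\phi|\le\epsilon'$.

### 3.2 Bisection Between Perturbed Problems

A *bracket* at $x$ consists of two probes at $x$ that have already been run. The first is $(u,x)$, where $u$ is a weak direction, and has positive offset. The second is a pair $(v,z)$ that satisfies (6) with the same $u$ and has negative offset.

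**Lemma 3.5** *Given a bracket, a point with $\operatorname{res}(f,\cdot)\le\bar\epsilon$ can be found with at most $2P+1$ evaluations.*

**Proof** For $t\in[0,1]$, the pair $(v_t,z_t):=(1-t)(u,x)+t(v,z)$ is a probe at $x$. Denote its function, solution and offset by $g_t$, $y_t$ and $\phi_t$. We have $\|y_s-z_s\|\le8\delta=1/(2K)$. By (7),
$$\|y_t-y_s\|\le\|g_t(y_s)-g_s(y_s)\|\le2K\Big(\frac{2\delta}{2K}+\frac\delta K\Big)|t-s|=\frac{|t-s|}{4K}.$$
Consequently
$$|\phi_t-\phi_s|\le\Big(\frac\delta{2K}+\frac\delta K+\frac1{4K}\Big)|t-s|\le\frac{|t-s|}K.$$

Bisect $[0,1]$, running the probe at each midpoint and keeping endpoints with opposite signs. The $i$th midpoint is within $2^{-i}$ of a zero of $t\mapsto\phi_t$. Its computed offset is therefore at most $2^{-i}/K+\epsilon'$ in absolute value, so the procedure stops by $i=P$.

Start the $i$th run from the point computed at an endpoint of the current interval. Its distance from the new solution is at most
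$$(2^{-P}+2^{-i-2})/K\le2^{-\min(i,P-1)}/K.$$
By Lemma 3.4, the total number of Newton steps is at most
$$1+\sum_{i=1}^{P-1}\lceil\log_2(P/i)\rceil=1+\sum_{j\ge0}\#\{i\ge1:i<P/2^j\}\le2P+1.\qquad\square$$

## 4 The Push and Bisect Algorithm

We now state the algorithm, in the scaling (4). It ends as soon as a run of a probe passes the stopping test of Section 3.1.

**Algorithm Push and Bisect**

**Step 1** [Initialization] Choose $x^0\in X$. Set $h:=1/(512K^3)$, $\sigma:=\delta/(50K^2)$ and $k:=0$.

**Step 2** [Probe] If $\rho(x^k)\ge\delta$, set $p^k:=0$ and go to Step 4. Otherwise *mark* the index $k$.

* **Step 2a** If $\lambda_1(\nabla f(x^k))\ge2$, run the probe $(0,x^k)$. This stops the algorithm.
* **Step 2b** Otherwise, take a weak direction $u^k$ at $x^k$ and run the probe $(u^k,x^k)$. Reverse $u^k$ if necessary to make the offset positive. Set
$$p^k:=\frac{\delta-\rho(x^k)}{5K}\,u^k.$$

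**Step 3** [Conflict check] If some marked $j<k$ has $\|x^j-x^k\|\le\delta/K$ and $(u^j)^\top u^k<0$, bisect between $(u^k,x^k)$ and $(-u^j,x^j)$.

**Step 4** [Pushed step] Set $x^{k+1}:=\Pi\big(x^k-h(f(x^k)+p^k)\big)$.

**Step 5** [Stall check] If $\|x^{k+1}-x^k\|\le h\sigma$, run the probe $(u^k,\,x^{k+1}-p^k/(2K))$ at $x^k$, and bisect between $(u^k,x^k)$ and this probe. Otherwise increase $k$ by one and return to Step 2.

**Theorem 4.1** *Suppose that Assumption 2.1 holds, and let $0<\epsilon\le\mu D$. From any starting point, the algorithm with $\bar\epsilon=\epsilon/(\mu D)$ returns a point that satisfies $\operatorname{res}(f,x)\le\epsilon$ in the original scaling. The number of evaluations is at most*
$$2\log_2\frac{\mu D}\epsilon+O\Big(K^{11}\log\log\frac{5\mu D}\epsilon\Big),$$
*and also at most*
$$3\log_2\frac{\mu D}\epsilon+O(K^{11}\log K).$$

The proof takes three lemmas. The first shows that both calls to bisection are valid.

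**Lemma 4.2** *If the test in Step 3 or Step 5 succeeds, then $k$ is marked, and the two probes named in that step have the properties required of a bracket at $x^k$.*

**Proof** Consider Step 3. By Lemma 3.1, $\|u^k+u^j\|\le\delta$, so $(-u^j,x^j)$ satisfies (6) at $x^k$. Its solution as a probe at $x^j$ is within $7\delta+\delta/K<1/K$ of $x^k$. By uniqueness, this is also its solution as a probe at $x^k$. It was computed at iteration $j$, and the offset is negative by the choice of $u^j$.

Now consider Step 5. The projection in Step 4 gives a vector $e$ with
$$e\in f(x^{k+1})+p^k+N_X(x^{k+1}),\qquad\|e\|\le(1+Kh)\sigma\le2\sigma. \tag{9}$$
By (5) and the Lipschitz continuity of $\rho$,
$$\rho(x^k)\le\|p^k\|+2\sigma+3Kh\sigma\le\frac\delta{5K}+3\sigma\le\frac\delta2.$$
Thus $k$ is marked, and $p^k=\beta u^k$ with $\delta/(10K)\le\beta\le\delta/(5K)$.

Put $z:=x^{k+1}-p^k/(2K)$. Then $\|z-x^k\|\le h\sigma+\delta/(10K^2)\le\delta/K$, so $(u^k,z)$ is a probe at $x^k$. Its function satisfies $g(x^{k+1})=f(x^{k+1})+p^k$. By (7) and (9), its solution is within $2\sigma$ of $x^{k+1}$. Hence its offset is at most
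$$-\frac\beta{2K}+2\sigma\le-\frac\delta{20K^2}+\frac\delta{25K^2}<0.\qquad\square$$

The pushes depend on signs, which are discontinuous. Until a conflict occurs, however, they agree with a single Lipschitz function.

**Lemma 4.3** *Suppose that iterations $0,\dots,N-1$ all reach Step 4. Then there is a function $p:\mathbb R^n\to\mathbb R^n$, with Lipschitz constant $1$ and $\|p\|\le1$, such that $p(x^k)=p^k$ for $k<N$.*

**Proof** Put $w_k:=\max(\delta-\rho(x^k),0)$. Fix $j,k<N$ and let $d:=\|x^j-x^k\|$. Then $|w_j-w_k|\le3Kd$. If either index is unmarked, it follows that $\|p^j-p^k\|\le d$.

Suppose that both are marked. If $d\le\delta/K$, there was no conflict, so Lemma 3.1 gives $\|u^j-u^k\|\le Kd$. If $d>\delta/K$, then $\delta\|u^j-u^k\|\le2\delta\le2Kd$. In both cases
$$5K\|p^j-p^k\|\le|w_j-w_k|+\delta\|u^j-u^k\|\le5Kd.$$
Kirszbraun's theorem [11] extends a Lipschitz map from any subset of $\mathbb R^n$ to all of $\mathbb R^n$ with the same constant. Apply it, and then project the values onto the unit ball. $\square$

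A perturbation this small preserves the contraction of areas. We use that fact to bound the motion of the iterates. The field has a large circulation along the polygon through the iterates. But this polygon is nearly invariant under a map that contracts areas, which forces the circulation to be small.

**Lemma 4.4** *Let $p$ have Lipschitz constant $1$ and satisfy $\|p\|\le1$. Put $\tilde f:=f+p$ and $T(x):=\Pi(x-h\tilde f(x))$. If $x^0\in X$ and $x^{k+1}=T(x^k)$, then for every $N\ge1$,*
$$E:=\sum_{k<N}\|x^{k+1}-x^k\|^2\le28K^2h.$$

**Proof** Both $\|\tilde f\|$ and the Lipschitz constant of $\tilde f$ are at most $2K$. Put $\omega:=2Kh=1/(256K^2)$ and $d_k:=\|x^{k+1}-x^k\|$. Then $T$ has Lipschitz constant $1+\omega$ and moves each point by at most $\omega$. In particular, $d_k\le\omega$.

For a closed Lipschitz curve $c$ in $X$, let $I(c):=\oint_c\tilde f^\top dx$. For a Lipschitz homotopy $\Sigma(s,t)$ of closed curves in $X$, with $s\in[0,1]$, let
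$$\operatorname{area}\Sigma:=\iint\|\Sigma_s\wedge\Sigma_t\|\,ds\,dt.$$

*Contraction of areas.* At almost every $(s,t)$, the maps $\Sigma$, $p\circ\Sigma$ and $T\circ\Sigma$ are all differentiable. Since $p$ and $\Pi$ are nonexpansive, at such a point
$$\nabla(\tilde f\circ\Sigma)=A\nabla\Sigma,\qquad\nabla(T\circ\Sigma)=C(\mathrm{Id}-hA)\nabla\Sigma,$$
for matrices with $\|A-\nabla f(\Sigma)\|\le1$ and $\|C\|\le1$. For orthonormal $a,b$, (3) and (4) give $a^\top Aa+b^\top Ab\ge4$. By the arithmetic–geometric mean inequality,
$$\|a-hAa\|\,\|b-hAb\|\le1-4h+4K^2h^2\le1-2h.$$
Therefore
$$\operatorname{area}(T\circ\Sigma)\le(1-2h)\operatorname{area}\Sigma. \tag{10}$$

*An upper bound on circulation.* With $w:=\tilde f\circ\Sigma$, Green's formula reads
$$I(\Sigma(1,\cdot))-I(\Sigma(0,\cdot))=\iint(w_s^\top\Sigma_t-w_t^\top\Sigma_s)\,ds\,dt.$$
It holds for Lipschitz $w$ and $\Sigma$ by mollification. The integrand equals $\Sigma_t^\top(A-A^\top)\Sigma_s$, so the difference is at most $4K\operatorname{area}\Sigma$ in absolute value.

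Applying $T^m$ to a homotopy from $c$ to a point shows, by (10), that $I(T^m\circ c)\to0$. Now let $\Sigma$ join $c$ to $T\circ c$, where each curve may be parametrized with pauses. Then $T^m\circ\Sigma$ joins $T^m\circ c$ to $T^{m+1}\circ c$. Summing over $m\ge0$ gives
$$h|I(c)|\le2K\operatorname{area}\Sigma. \tag{11}$$

*The polygon of iterates.* Let $\gamma_k$ be the segment from $x^k$ to $x^{k+1}$, and let $\bar\gamma$ be the segment from $x^N$ to $x^0$. Parametrize each linearly on $[0,1]$. Let $c$ consist of $\gamma_0,\dots,\gamma_{N-1},\bar\gamma$.

The projection inequality gives $h\tilde f(x^k)^\top(x^k-x^{k+1})\ge d_k^2$. Thus $\gamma_k$ contributes at least $(1-\omega)d_k^2$ to $-hI(c)$. The closing segment contributes at least $-\omega$. Hence
$$-hI(c)\ge\tfrac34E-\omega. \tag{12}$$

Match the pieces of $c$ and $T\circ c$ as follows, where a point denotes a pause:
$$\begin{array}{c|cccccc}c&\gamma_0&\gamma_1&\cdots&\gamma_{N-1}&x^N&\bar\gamma\\ \hline T\circ c&x^1&T\gamma_0&\cdots&T\gamma_{N-2}&T\gamma_{N-1}&T\bar\gamma\end{array}$$
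Let $\Sigma$ join matched points by straight lines. The area contributed by a column is at most the largest distance between matched points times the larger of the two lengths. The first column and the last two contribute at most $\omega^2$, $4\omega^2$ and $2\omega$, respectively.

For the other columns, put $y:=T\gamma_k(t)$. It lies within $t(1+\omega)d_k$ of $x^{k+1}$ and within $(1-t)(1+\omega)d_k$ of $x^{k+2}$. Hence
$$\begin{aligned}\|y-\gamma_{k+1}(t)\|^2&=(1-t)\|y-x^{k+1}\|^2+t\|y-x^{k+2}\|^2-t(1-t)d_{k+1}^2\\&\le\tfrac14\big((1+\omega)^2d_k^2-d_{k+1}^2\big).\end{aligned}$$
Both lengths in this column are at most $2d_k$. By the Cauchy–Schwarz inequality and telescoping, these columns contribute at most $\sqrt E\sqrt{3\omega E+\omega^2}$ in total. Using $\sqrt E\le(E+1)/2$, we obtain
$$\operatorname{area}\Sigma\le\sqrt{3\omega}\,E+\omega\sqrt E+5\omega^2+2\omega\le2\sqrt\omega\,E+3\omega.$$
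Since $\sqrt\omega=1/(16K)$, (11) and (12) give $\frac34E-\omega\le\frac14E+6K\omega$. Therefore $E\le14K\omega=28K^2h$. $\square$

**Proof (of Theorem 4.1)** Suppose that iterations $0,\dots,N-1$ all return to Step 2. By Lemma 4.3, the points $x^0,\dots,x^N$ satisfy the hypotheses of Lemma 4.4. Every step is longer than $h\sigma$, so
$$N\le\frac{28K^2}{h\sigma^2}=O(K^{11}).$$
Thus, within $O(K^{11})$ iterations, the algorithm stops or begins a bisection. In the second case, Lemmas 4.2 and 3.5 show that it stops after at most $2P+1$ further evaluations. By (8), the output has residual at most $\bar\epsilon\mu D/6\le\epsilon$ in the original scaling.

Outside the bisection, an iteration uses at most $1+2\lceil\log_2P\rceil$ evaluations. The total is therefore at most $2P+A\log_2P$, where $1\le A=O(K^{11})$. This is the first bound. The second follows from $A\log_2P\le P+A\log_2A$. $\square$

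## 5 The Limit of Jacobian Conditions

Section 3 relied only on there being at most one nonmonotone direction at each point. One might therefore hope to replace (1) by $\lambda_2(\nabla f)\ge\mu$. The next theorem rules out a much smaller relaxation.

**Theorem 5.1** *For every $\alpha\in(0,1)$ there are constants $C_\alpha,\epsilon_\alpha>0$ with the following property. For all sufficiently large $n$, there is a finite family of $C^\infty$ functions $f:\mathbb R^n\to\mathbb R^n$ such that:*

1. *The quantities $\|f(x)-x\|$, $\|\nabla f(x)\|$ and $\operatorname{Lip}(\nabla f)$ are at most $C_\alpha$.*
2. *At every point, $J:=\nabla f(x)-\frac12I$ satisfies*
$$\lambda_1(J)+(1+\alpha)\lambda_2(J)\ge0,\qquad\lambda_1(J)+\alpha\lambda_3(J)\ge0. \tag{13}$$
*In particular, $\lambda_2(\nabla f(x))\ge\frac12$.*
3. *Let $\mathbb B=[-2,2]^n$. Suppose that a randomized algorithm, for each $f$ in the family, finds $x\in\mathbb B$ with $\|H(x)\|<\epsilon_\alpha$ with probability at least $1/2$. Then it needs at least $e^{n/81}$ evaluations in the worst case. This holds even if an evaluation returns all derivatives of $f$ at any point of $\mathbb R^n$.*

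Each function equals $x$ outside a thin tube around a hidden curve. Attraction toward the curve must fade at the edge of the tube, and this creates a negative eigenvalue. We make the attraction fade very slowly, and combine it with a shear along the curve. The shear contributes two eigenvalues of opposite signs and equal size, which the fading disturbs only slightly.

### 5.1 The Hidden Curve

Let $m:=\lfloor(n-1)/5\rfloor$. Set aside the first coordinate and five disjoint blocks of $m$ other coordinates. Choose greedily a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ of *words* with pairwise inner products at most $1/2$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-m/8}$ of the candidates. Thus we can take $Q:=|\mathcal C|\ge e^{m/8}$.

Put $N:=\lfloor\sqrt Q\rfloor$. The family is indexed by sequences $c_1,\dots,c_N$ of distinct words. Let $w^0$ be the first coordinate vector. For $j\ge1$, let $w^j$ equal $c_j$ in block $j\bmod5$ and zero elsewhere. Any five consecutive vertices $w^j$ are orthonormal. Join them by the edges
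$$E_0:=\{tw^0:t\le1\},\qquad E_j:=[w^{j-1},w^j]\ \ (1\le j\le N),\qquad E_{N+1}:=\{tw^N:t\ge1\}.$$

Nonadjacent edges are at least $\sqrt3/4$ apart. To see this, take a point of the later edge. One of its blocks is $tc_j$, where $t\ge1/2$ and $w^j$ is a vertex of that edge. On the other edge, the same block is a nonnegative multiple of a different word.

Round each corner within distance $1/100$ of its vertex, so that the resulting curve is $C^\infty$. Use an arc in the plane of the two edges whose tangents are nonnegative combinations of their directions. Use congruent arcs for equal angles. Let $\gamma:\mathbb R\to\mathbb R^n$ parametrize the curve by arc length.

Cutting the arcs at their midpoints divides the curve into pieces $\Gamma_j$. The piece $\Gamma_j$ lies within $1/100$ of $E_j$ and is determined by those of $w^{j-2},\dots,w^{j+1}$ that exist. We call the remaining straight part of $E_0$ the *entry*. The last arc and the ray after it form the *exit*. The rest is the *middle*.

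**Lemma 5.2** *There are absolute constants $\kappa\ge1$ and $0<R_0\le\min\{1/100,1/(4\kappa)\}$ such that:*

1. *$\|\gamma''\|,\|\gamma'''\|\le\kappa$.*
2. *Every $x$ at distance less than $R_0$ from the curve has a unique nearest point $\gamma(s(x))$, and $s$ is smooth there.*
3. *In the middle, $\|\gamma\|\le1.01$ and $\|\gamma+a\gamma'\|\ge(1+a)/6$ for all $a\ge0$.*

**Proof** Each union $\Gamma_j\cup\Gamma_{j+1}$ is determined by at most five consecutive vertices. It is therefore congruent to one of finitely many fixed smooth embedded arcs, possibly ending in a ray. This gives item 1.

Nonadjacent pieces are more than $0.4$ apart. Hence there is an absolute $d_0>0$ such that $\|\gamma(s)-\gamma(s')\|<d_0$ implies $|s-s'|\le1/(4\kappa)$. Take $R_0\le d_0/2$. Between two nearest points to $x$ we would then have $\|x-\gamma\|\le1/(2\kappa)$, so that
$$\frac{d^2}{ds^2}\,\tfrac12\|x-\gamma\|^2=1-(x-\gamma)^\top\gamma''\ge\tfrac12.$$
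This proves uniqueness, and the implicit function theorem gives smoothness.

For item 3, the bound on $\|\gamma\|$ is immediate. Define a vector $w$ as follows. On a straight edge, it is the sum of the two vertices. On the arc at $w^j$ with $1\le j<N$, it is $w^{j-1}+w^j+w^{j+1}$. On the arc at $w^0$, it is $w^0+w^1$. In each case $w^\top\gamma\ge0.98$, $w^\top\gamma'\ge0$ and $\|w\|\le\sqrt3$. Therefore
$$\|\gamma+a\gamma'\|\ge\max(1/2,\,a-1.01)\ge(1+a)/6.\qquad\square$$

### 5.2 The Field Around the Curve

Put $\beta:=\alpha/12$ and $\Phi(v):=20v/(1+v^2)$. Fix a smooth function $\Theta$ on $[0,\infty)$ that equals $-4$ on $[0,1/4]$ and $20/(\beta v)$ on $[1/2,\infty)$. Then
$$\Phi\ge4\ \text{ on }[1/4,1],\qquad\Phi\le\beta\Theta\ \text{ and }\ |\Phi'|\le\beta|\Theta'|\ \text{ on }[1,\infty). \tag{14}$$
The function $v|\Theta'(v)|/\Phi(v)$ is bounded. Choose $\eta\in(0,1)$ so that $\eta$ times its supremum is at most $\alpha/2$.

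We shall choose $R\in(0,R_0)$ and then $r_0>0$, both depending only on $\alpha$. With $\xi:=r/r_0$, define
$$v(r):=\frac{\sqrt\eta}4\,\xi\,(1+\xi^2)^{(\eta-1)/2}.$$
This function increases from $0$ to $\infty$, and
$$\omega(r):=\frac{rv'(r)}{v(r)}=\frac{1+\eta\xi^2}{1+\xi^2}\in[\eta,1].$$
If $v\ge1/4$, then $\xi^2\ge1/\eta$, and so $\omega\le2\eta$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $r\le R/2$ and to $0$ for $r\ge R$. Set
$$a(r):=\chi(r)\Theta(v(r)),\qquad\psi(r):=\chi(r)\Phi(v(r)).$$
For $x$ within $R_0$ of the curve, write $y:=x-\gamma(s(x))$, $r:=\|y\|$, $e:=y/r$ and $\tau:=\gamma'(s(x))$. Define
$$f(x):=x+a(r)\tau+\psi(r)e. \tag{15}$$
Elsewhere put $f(x):=x$.

Both $a(r)$ and $\psi(r)/r$ are smooth functions of $r^2$, so $f$ is $C^\infty$. Also $\nabla s=\zeta\tau$, where $\zeta:=1/(1-y^\top\gamma'')\le2$. By Lemma 5.2, the first two derivatives of $s$, $y$, $\tau$ and $r^2$ are bounded in operator norm independently of $n$. Once $R$ and $r_0$ are fixed, this proves item 1 of Theorem 5.1.

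**Lemma 5.3** *The constants $R$ and $r_0$ can be chosen so that $v(R/2)\ge1$ and (13) holds everywhere.*

**Proof** For $0<r<R_0$, differentiating (15) gives
$$\nabla f=I+\psi'ee^\top+a'\tau e^\top+\frac\psi r(I-ee^\top-\tau\tau^\top)+Z, \tag{16}$$
where
$$Z:=\zeta\big(a\gamma''-\psi(e^\top\gamma'')\tau\big)\tau^\top,\qquad\|Z\|\le2\kappa(|a|+\psi).$$

First let $r\le R/2$. In an orthonormal basis beginning with $e,\tau$, the symmetric part of $\nabla f-I-Z$ is $(\psi/r)W$, where
$$W=\begin{pmatrix}p&q\\q&0\end{pmatrix}\oplus I_{n-2},\qquad p:=\omega\frac{v\Phi'}\Phi,\qquad q:=\omega\frac{v\Theta'}{2\Phi}.$$
We have $q=0$ for $v\le1/4$, so the choice of $\eta$ gives $|q|\le\alpha/2$ throughout. Write the eigenvalues of the $2\times2$ block as $-\nu_-\le0\le\nu_+$. Then $\nu_+-\nu_-=p$ and $\nu_+\nu_-=q^2$.

**Case 1: $v<1$.** Here $p>0$. Thus $\nu_-<\nu_+$ and $\nu_-\le|q|<\alpha$.

**Case 2: $v\ge1$.** Here $q\ne0$, and (14) gives $0\le-p\le\alpha|q|/2$. Thus
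$$0<|q|\le\nu_-\le|q|+|p|<\alpha,\qquad\nu_+\ge(1-\alpha/2)\nu_-.$$

For $n\ge4$, the three smallest eigenvalues of $W$ are $-\nu_-$, $\min(\nu_+,1)$ and $1$. Since $(1+\alpha)(1-\alpha/2)>1$, both expressions in (13) are strictly positive for $W$ in both cases.

The pair $(p,q)$ is a continuous function of $\xi$ alone. Its limits at $0$ and $\infty$ are $(1,0)$ and $(-\eta,-\eta/(2\beta))$. These satisfy the inequalities used in Cases 1 and 2, respectively. Hence both expressions in (13), evaluated at $W$, are bounded below by some $b>0$ that depends only on $\alpha$.

There is a constant $C$, depending only on $\alpha$, with $|\Theta|/\Phi\le C(1+1/v)$. The function $r/v(r)$ is nondecreasing because $\omega\le1$. Provided that $v(R/2)\ge1$, it follows that
$$\frac r\psi\|Z\|\le2\kappa(C+1)R\qquad(0<r\le R/2).$$
Fix $R$ so that the right side is at most $b/3$. By Weyl's inequality, $\nabla f-I$ satisfies (13) in this region, and therefore so does $\nabla f-\frac12I$. Continuity covers $r=0$.

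Finally, let $r_0\to0$ with $R$ fixed. Then $v(R/2)\to\infty$, and $a,a',\psi,\psi'$ tend to zero uniformly on $[R/2,R]$. Fix $r_0$ so that $v(R/2)\ge1$ and, by (16), $\|\nabla f-I\|\le1/2$ at distances $r\ge R/2$. There $\lambda_1(\nabla f-\frac12I)\ge0$, which implies (13). $\square$

Let $r_1<R/2$ satisfy $v(r_1)=1/4$, and put $\epsilon_\alpha:=\min(r_1,1/12)$.

**Lemma 5.4** *Every $x\in\mathbb B$ with $\|H(x)\|<\epsilon_\alpha$ lies within $R$ of the exit.*

**Proof** If $x$ is at distance at least $R$ from the curve, then $H(x)=x$. The curve contains the origin, so $\|H(x)\|\ge R$. We may therefore assume that $r<R$.

Suppose that the nearest point is in the entry. Then $x_1\le1$, and $f_i(x)=(1+\psi/r)x_i$ for $i\ge2$. It follows that $|H_i(x)|\ge|x_i|$ for these $i$, so $\|H(x)\|\ge r$. If $r\le r_1$, then $f_1(x)=x_1-4$ and $H_1(x)\le-1$. Thus $\|H(x)\|\ge\epsilon_\alpha$ in either case.

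Suppose that the nearest point is in the middle. Then $\|x\|\le1.02$, so $\|H(x)\|\ge\min(0.98,\|f(x)\|)$. If $v\le1/4$, then $\tau^\top f(x)\le-2$. If $1/4\le v\le1$, then $e^\top f(x)\ge2$ by (14). If $v\ge1$, then $0\le\psi\le\beta a$, and Lemma 5.2 gives
$$\|f(x)\|\ge\|\gamma+a\tau\|-r-\psi\ge\frac{1+a}6-\frac1{100}-\beta a\ge\frac1{12}.\qquad\square$$

**Proof (of Theorem 5.1)** Only item 3 remains. Say that $x$ *names* a word $c$ if some block of $x$ lies within $1/10$ of the ray $\{tc:t\ge1/2\}$. These rays are at least $\sqrt3/4$ apart, so $x$ names at most five words. If $x$ is within $R_0$ of $\Gamma_j$ with $j\ge2$, it names the word of a vertex of $E_j$. By Lemma 5.4, a correct output names $c_N$.

Give the algorithm $c_1$ and $c_2$, and let it ask questions about words. A question about $c$ is answered "no" if $c$ is not in the sequence. If $c=c_j$, the answer is $j$ together with the existing words among $c_{j-2},\dots,c_{j+2}$.

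Asking about the words named by $x$ reveals every piece within $R_0$ of $x$, and so determines $f$ near $x$. An algorithm with $k$ evaluations can thus be simulated with $\ell:=5(k+1)$ questions, the last five being about its output. If it succeeds, it asks about $c_N$.

Choose the sequence uniformly at random, and fix the random bits of the algorithm. Call the $i$th question *lucky* if it asks about some $c_j$ with $j>2i$. Consider a modified run in which every lucky question is answered "no". In that run, the $i$th question depends only on $c_1,\dots,c_{2i}$. If $2i<N$, it is lucky with probability at most
$$\frac{N-2i}{Q-2i}\le\frac NQ.$$
The true and modified runs agree up to the first lucky question.

If $2\ell<N$, success requires a lucky question, so its probability is at most $\ell N/Q<1/2$. Therefore $10(k+1)\ge N\ge\lfloor e^{m/16}\rfloor$. For large $n$ this gives $k\ge e^{n/81}$. $\square$

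### 5.3 The Dichotomy

We now make precise which conditions on the Jacobian are being compared.

**Definition 5.5** *A* Jacobian test *is a set $\mathcal K$ of square matrices of orders at least two, containing the zero matrices, with the following properties.*

1. *If $A\in\mathcal K$, $t>0$, $U$ is orthogonal and $\lambda_1(B)\ge0$, then $tU^\top AU+B\in\mathcal K$.*
2. *For each $A\in\mathcal K$ there is $t>0$ such that $A\oplus tI_j\in\mathcal K$ for every $j$.*

*A function $f$* passes $\mathcal K$ with margin $\nu$ *if $\nabla f(x)-\nu I\in\mathcal K$ for all $x$ in its domain.*

The first property expresses invariance under scaling, rotation and the addition of monotone terms, including the proximal perturbation of [5]. The second allows decoupled, strongly monotone variables to be appended. Examples are $\lambda_1\ge0$, $\lambda_2\ge0$, and $\lambda_1+c\lambda_2\ge0$ for any $c\ge0$. Passing the first of these with a positive margin is strong monotonicity.

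**Theorem 5.6** *Let $\mathcal K$ be a Jacobian test.*

1. *Suppose that $\lambda_1(A)+\lambda_2(A)\ge0$ for every $A\in\mathcal K$. Let $f$ have a Lipschitz Jacobian and pass $\mathcal K$ with margin $\nu>0$ on a compact convex set. Then the bounds of Theorem 4.1 hold with $\mu=2\nu$.*
2. *Otherwise there is $\alpha\in(0,1)$ such that, for all large $n$, the functions of Theorem 5.1 pass $\mathcal K$ with margin $1/2$. Thus $e^{n/81}$ evaluations are needed on $[-2,2]^n$, at an accuracy and with derivative bounds that depend only on $\mathcal K$.*

**Proof** In the first case, Assumption 2.1 holds with $\mu=2\nu$.

In the second case, scaling gives $A\in\mathcal K$ with $\lambda_1(A)=-1$ and $\lambda_2(A)<1$. Let $A_n:=A\oplus tI\in\mathcal K$ have order $n$. There is $\alpha\in(0,1)$, independent of $n$, such that
$$\lambda_1(A_n)=-1,\qquad\lambda_2(A_n)\le\frac1{1+\alpha},\qquad\lambda_n(A_n)\le\frac1\alpha.$$

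Let $J$ have order $n$ and satisfy (13). If $\lambda_1(J)\ge0$, then $J\in\mathcal K$. Otherwise put $s:=-\lambda_1(J)>0$. By (13), $\lambda_i(J)\ge s\lambda_i(A_n)$ for every $i$. Choose an orthogonal $U$ that aligns the ordered eigenvectors of the two symmetric parts. Then $\lambda_1(J-sU^\top A_nU)\ge0$, so again $J\in\mathcal K$. $\square$

In item 2 the constants $D$ and $G$ grow only like $\sqrt n$. Hence no bound polynomial in $n$, $D$, $G$, $L$, $M$, $1/\nu$ and $1/\epsilon$ is possible there.

The theorem also clarifies the role of pseudo-monotonicity. A continuously differentiable pseudo-monotone function on an open convex set satisfies $v^\top\nabla f(x)v\ge0$ whenever $v\perp f(x)$ [10], and hence $\lambda_2(\nabla f)\ge0$. By Theorem 5.1, this spectral property alone does not make a problem tractable. In fact, $f(x)=(2-x_1,0)$ is pseudo-monotone on $[0,1]^2$ and has $\lambda_1+\lambda_2=-1$. Every Jacobian test that accepts all pseudo-monotone functions therefore falls under item 2.

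## 6 Conclusions

Proximal perturbation was introduced in [5] to extend a solver for strongly monotone problems to a wider class. For smooth problems on compact convex sets that pass a Jacobian test with a positive margin, we have determined how far any efficient extension can go. Under (1), rank-one perturbations and a sign-driven push give the convergence rate of scalar bisection in every dimension, with no regularity assumption. Every Jacobian test that admits a matrix with $\lambda_1+\lambda_2<0$ contains exponentially hard problems.

These are results about the number of evaluations. We have not tested the algorithm numerically, and its parameters were chosen to keep the proofs short. The exponent $11$ is unlikely to be optimal. It remains open whether a logarithmic dependence on the accuracy is possible under (1), with only polynomial dependence on the dimension, when no modulus of continuity for the Jacobian is given.
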